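# A Short Proof of Convergence for Exploitability Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pseudo-game, each player's feasible actions depend on what the other players do. When the constraints are jointly convex, one can look for an equilibrium by minimizing a regularized version of exploitability, the total gain available from unilateral deviations. The main theorem of Goktas and Greenwald (2022) bounds the rate at which their augmented descent ascent algorithm approaches a stationary point of this function. We give a self-contained proof that consists of three short estimates. It uses no envelope theorem, no continuity of the best response, and no Lipschitz bound on the gradient of the exploitability. The printed statement contains errors that make it false as written. We prove the corrected statement for the same class of pseudo-games, with the same stationarity measure, leading constant, and rate, and we show why the corrections are needed.

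## 1 Introduction

A **pseudo-game** [2] is a model of strategic interaction in which the players constrain one another, as they do when they share a scarce resource. A **generalized Nash equilibrium (GNE)** is a feasible action profile from which no player has a profitable feasible deviation. **Exploitability** [3] adds up the players' gains from deviating, and so turns the search for an equilibrium into a minimization problem.

Goktas and Greenwald [1] minimize a regularized exploitability by **augmented descent ascent (ADA)**. An inner loop approximates a best response, and an outer loop uses it to take a projected gradient step. Their main theorem, titled "Convergence to Stationary Point of Exploitability," covers every Lipschitz-smooth pseudo-game with jointly convex constraints. It bounds the squared stationarity error of the best of $T$ iterates by $O(1/T+\varepsilon)$, using $O(\log(1/\varepsilon))$ inner steps per iterate.

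Their proof has five stages:

1. Differentiate the exploitability using Danskin's theorem.
2. Show that the best response is Lipschitz, and deduce that the gradient is too.
3. Import a linear rate for the inner loop, and convert it from values to distances.
4. Prove a descent inequality in terms of the inexact step that ADA takes.
5. Convert that inequality into one about the exact step, whose length measures stationarity.

Two observations remove most of this work. First, *a quadratic upper bound on the exploitability follows from completing a square, with no information about how the best response moves* (Observation 1). This replaces stages 1 and 2. Second, *only the exact step needs a descent inequality*. ADA lands near the exact step, so it reaches nearly the same exploitability. Comparing the two values, rather than the two step lengths, reduces stage 4 to one line and eliminates stage 5. We prove stage 3 directly in one display. The complete proof of Theorem 1 is Observation 1 together with Appendix A.

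**Related Work.** Von Heusinger and Kanzow [4] studied the regularized exploitability and proved it differentiable. Nouiehed et al. [5] analyzed nested descent ascent as an inexact gradient method. The standard route to the smoothness of a max function passes through Danskin's theorem and a Lipschitz maximizer. It is taken by Lin, Jin, and Jordan [6, Lemma 4.3], by Barazandeh and Razaviyayn [7, Lemma 1], and, for regularized exploitability, by Marrinan, Shanbhag, and Yousefian [8]. More recently, Tapia-Riera, Castera, and Papadakis [9] shortened the analysis of a single-loop method with an unconstrained outer variable. They too begin from these regularity results, which we bypass.

Our ingredients have precedents. Devolder, Glineur, and Nesterov [10] and Dvurechensky [11] base inexact gradient methods on quadratic upper bounds. The calculation closest to Observation 1 is in [11, Section 1.3]. There, for a bilinear coupling, the growth of the inner objective absorbs a cross term, after the regularity of the gradient has been proved separately. Balancing growth against a perturbation is also classical in sensitivity analysis [12]. The exact step appears as an auxiliary point in analyses of stochastic proximal methods [13, 14]. Lemma 1 and the decrease of an exact projected step are textbook arguments [15, Chapter 10], which we reproduce for completeness. Our contribution is the shorter route through these ideas.

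## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\Pi$ is the projection onto the set $\mathcal X$ defined next.

Each player $i\in[n]$ has a convex action space $\mathcal A_i$ and a utility $u_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. The **jointly feasible** profiles form a nonempty compact set $\mathcal X\subseteq\mathcal A$. ADA evaluates gradients at the origin, so $0\in\mathcal A$, but we do not require $0\in\mathcal X$. A **variational equilibrium (VE)** is a profile $a\in\mathcal X$ with $\sum_i u_i(b_i,a_{-i})\le\sum_i u_i(a)$ for all $b\in\mathcal X$. Every VE is a GNE.

**Assumption 1.** Each $u_i$ is concave in $a_i$ and has a Lipschitz gradient on $\mathcal A$. The set $\mathcal X$ is convex.

This is the setting of [1], where $\mathcal X$ is cut out by concave constraints.

**Mathematical Preliminaries.** We use only the following elementary facts. If $\nabla h$ is $\ell$-Lipschitz on $\mathcal A$, then

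$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac\ell2\|y-x\|^2.\tag{1}$$

If $h$ is differentiable and **$\alpha$-strongly concave** on $\mathcal A$, then

$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle-\tfrac\alpha2\|y-x\|^2.\tag{2}$$

When $x$ maximizes $h$ over $\mathcal X$ and $y\in\mathcal X$, the inner product in (2) is nonpositive, so

$$h(y)\le h(x)-\tfrac\alpha2\|y-x\|^2.\tag{3}$$

Finally, $\Pi$ is $1$-Lipschitz, and

$$\langle z-\Pi[z],\,x-\Pi[z]\rangle\le0\qquad\text{for all }z\text{ and all }x\in\mathcal X.\tag{4}$$

## 3 From Strong Concavity to a Quadratic Bound

Fix $\alpha>0$. The **regularized cumulative regret** and the **regularized exploitability** are

$$\psi_\alpha(a,b)=\sum_{i\in[n]}\big[u_i(b_i,a_{-i})-u_i(a)\big]-\tfrac\alpha2\|a-b\|^2,\qquad \varphi_\alpha(a)=\max_{b\in\mathcal X}\psi_\alpha(a,b).$$

The zeros of $\varphi_\alpha$ in $\mathcal X$ are the VEs [4, Theorem 3.3]. This fact motivates the problem but plays no part in the proof.

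Let $\ell\ge\alpha$ be a Lipschitz constant of $\nabla\psi_\alpha$ on $\mathcal A\times\mathcal A$. (The inequality $\ell\ge\alpha$ is automatic unless $\mathcal A$ is a point.) Let $M>0$ be a Lipschitz constant of $\psi_\alpha$ on the compact set $\mathcal X\times\mathcal X$, and put

$$L=\ell+\ell^2/\alpha.$$

Three properties are immediate:

- The function $\psi_\alpha(a,\cdot)$ is $\alpha$-strongly concave, so it has a unique maximizer $b^*(a)$ in $\mathcal X$, the **best response**.
- For $a\in\mathcal X$, we have $\varphi_\alpha(a)\ge\psi_\alpha(a,a)=0$.
- As a maximum of $M$-Lipschitz functions, $\varphi_\alpha$ is $M$-Lipschitz on $\mathcal X$.

A deviation at distance $s$ from the best response loses at least $\alpha s^2/2$ in value, while it changes the gradient in $a$ by at most $\ell s$. Weighing one against the other gives the only other property of $\varphi_\alpha$ that we need.

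**Observation 1.** *Let $a,x\in\mathcal A$ and $g=\nabla_a\psi_\alpha(a,b^*(a))$. Then*

$$-\tfrac\ell2\|x-a\|^2\le\varphi_\alpha(x)-\varphi_\alpha(a)-\langle g,x-a\rangle\le\tfrac L2\|x-a\|^2.$$

*In particular, $\varphi_\alpha$ is differentiable on $\mathcal A$, with $\nabla\varphi_\alpha(a)=g$.*

*Proof.* Take any $b\in\mathcal X$, and write $s=\|b-b^*(a)\|$ and $d=\|x-a\|$. By (1), and then by (3) and $\|\nabla_a\psi_\alpha(a,b)-g\|\le\ell s$,

$$\begin{aligned}
\psi_\alpha(x,b)&\le\psi_\alpha(a,b)+\langle\nabla_a\psi_\alpha(a,b),x-a\rangle+\tfrac\ell2d^2\\
&\le\varphi_\alpha(a)-\tfrac\alpha2s^2+\langle g,x-a\rangle+\ell sd+\tfrac\ell2d^2.
\end{aligned}$$

Since $\ell sd-\frac\alpha2s^2\le\frac{\ell^2}{2\alpha}d^2$, maximizing over $b$ gives the upper bound. The lower bound follows from $\varphi_\alpha(x)\ge\psi_\alpha(x,b^*(a))$ and (1). ∎

Derivatives here are relative to $\mathcal A$. If $\mathcal A$ has empty interior, the gradient is determined only up to a vector orthogonal to its affine hull, which does not affect projections onto $\mathcal X$.

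## 4 Convergence in Pseudo-Games with Jointly Convex Constraints

As in [1], we measure stationarity at step size $\eta$ by the **projected gradient operator**

$$G(a)=a-\Pi[a-\eta\nabla\varphi_\alpha(a)].$$

Its zeros are the **stationary points** of $\varphi_\alpha$ on $\mathcal X$. ADA approximates $\nabla\varphi_\alpha(a)$ by using the output of an inner loop in place of $b^*(a)$.

> **Algorithm 1: Augmented Descent Ascent [1]**
>
> **Inputs:** $\alpha,\eta,T,K$ and $a^{(0)},b^{(0)}\in\mathcal X$.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $a^{(t+1)}=\Pi\big[a^{(t)}-\eta\nabla_a\psi_\alpha(a^{(t)},b^{(t)})\big]$.
> 2. Starting from $b=0$, repeat $K$ times: $b\leftarrow\Pi\big[b+\frac1\ell\nabla_b\psi_\alpha(a^{(t+1)},b)\big]$.
> 3. Set $b^{(t+1)}=b$.

Let $r>0$ be any upper bound on $\|b^*(a)\|$ for $a\in\mathcal X$, such as the radius of a ball about the origin that contains $\mathcal X$. Put

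$$\gamma=\frac1\eta-\frac L2,\qquad\rho=\frac{\ell-\alpha}{\ell+\alpha}.$$

Each inner step shrinks the squared distance to the best response by a factor of $\rho$ (Lemma 1). An exact outer step lowers $\varphi_\alpha$ by at least $\gamma\|G\|^2$, and a gradient error of $\varepsilon$ costs at most $\eta M\varepsilon$. Summing over the iterations gives the main theorem. The details are in Appendix A.

**Theorem 1 (Convergence to a Stationary Point).** *Let Assumption 1 hold, and let $\varepsilon>0$. Run ADA for $T\ge1$ iterations, with $0<\eta<2/L$ and with $K$ large enough that*

$$\ell r\rho^{K/2}\le\varepsilon.\tag{5}$$

*If $b^{(0)}$ is the output of the inner loop at $a^{(0)}$, then*

$$\min_{0\le t<T}\|G(a^{(t)})\|^2\le\frac1T\sum_{t=0}^{T-1}\|G(a^{(t)})\|^2\le\frac1\gamma\left(\frac{\varphi_\alpha(a^{(0)})}{T}+\eta M\varepsilon\right).\tag{6}$$

*For arbitrary $b^{(0)}\in\mathcal X$, the same bound holds with $\eta M\ell\|b^{(0)}-b^*(a^{(0)})\|$ added to $\varphi_\alpha(a^{(0)})$.*

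Since $\rho\le e^{-2\alpha/\ell}$, condition (5) holds whenever $K\ge\frac\ell\alpha\log\frac{\ell r}{\varepsilon}$. Taking $T$ of order $1/\varepsilon$, ADA reaches $\|G\|^2=O(\varepsilon)$ within $O(\log(1/\varepsilon)/\varepsilon)$ gradient evaluations, which is the rate announced in [1]. With exact best responses, the same proof gives (6) with $\varepsilon=0$.

The argument also gives last-iterate convergence under the **Polyak–Łojasiewicz (PL)** condition considered in [1]. Write $\varphi^*=\min_{\mathcal X}\varphi_\alpha$.

**Corollary 1 (PL Pseudo-Games).** *Under the hypotheses of (6), suppose that $\frac12\|G(a)\|^2\ge\mu(\varphi_\alpha(a)-\varphi^*)$ on $\mathcal X$, where $0<2\mu\gamma\le1$. Then*

$$\varphi_\alpha(a^{(T)})-\varphi^*\le(1-2\mu\gamma)^T\big(\varphi_\alpha(a^{(0)})-\varphi^*\big)+\frac{\eta M\varepsilon}{2\mu\gamma}.$$

## 5 Comparison and Examples

This section accounts for the differences between Theorem 1 and the statement printed in [1]. The proof does not depend on it.

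Algorithm 1 fixes two misprints. The inner update in [1] has the wrong sign on the gradient of the regularizer. The theorem there also lists the inner step size as $1/M$, although the progress lemma on which it rests has $1/\ell$.

In our notation, the printed theorem assumes $\eta>2/L$ and

$$K\ge\frac{2\log\big(\frac\varepsilon\ell\sqrt{2\alpha/c}\big)}{\log(\alpha/\ell)},\qquad c=\max_{a,b\in\mathcal X}\big[\psi_\alpha(a,b)-\psi_\alpha(a,0)\big].\tag{7}$$

It concludes that

$$\min_{0\le t<T}\|G(a^{(t)})\|^2\le\frac1\gamma\left(\frac{\varphi_\alpha(a^{(0)})}{T}+C\varepsilon\right),\qquad C=M-(L+\varepsilon)\gamma.\tag{8}$$

**The step size.** If $\eta>2/L$, then $\gamma<0<C$, and the right side of (8) is negative. The proof in [1] uses $\gamma>0$, which is exactly our range $0<\eta<2/L$.

**The error term.** For small $\eta$ we have $C<0$, and the right side of (8) is again negative once $T$ is large. So the subtracted term cannot stand in general. For $\eta\le1$, bound (6) is at least as strong as (8) with that term deleted or its sign reversed. Moreover, whenever $\gamma>0$ and $C>0$, Theorem 1 applied with accuracy $C\varepsilon/(\eta M)$ gives (8) exactly.

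**The inner iteration count.** The derivation of (7) starts from the contraction factor $1-\alpha/\ell$, which is later replaced by $\alpha/\ell$. If $0\in\mathcal X$, then (3) lets us take $r=\sqrt{2c/\alpha}$. With the original factor restored, (7) then reads

$$\tfrac12\ell r(1-\alpha/\ell)^{K/2}\le\varepsilon.$$

This implies (5) when $K\ge2\ell/\alpha$, because then $(1+\alpha/\ell)^{K/2}\ge2$. For every $K$, it implies (5) with $2\varepsilon$ in place of $\varepsilon$. The factor $\frac12$ arises because [1] uses (3) with $2\alpha$ in place of $\alpha/2$, which fails already for quadratics. If $0\notin\mathcal X$, then $c$ can be negative and (7) undefined, while (5) still applies.

**A one-player example.** A single game shows that the base of the logarithm, the factor $\eta$, and the treatment of $b^{(0)}$ all matter. Let $\mathcal A=\mathcal X=[0,2]$ and $u(a)=-\frac\alpha2(a-1)^2$. Then

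$$\psi_\alpha(a,b)=\alpha(b-1)(a-b),\qquad b^*(a)=\tfrac{1+a}2,\qquad\varphi_\alpha(a)=\tfrac\alpha4(a-1)^2.$$

Here $c=9\alpha/4$, and we may take $M=4\alpha$, $r=3/2$, and any $\ell\ge3\alpha$. Set $\eta=1/L$, so that $\gamma=L/2$ and $G(a)=\alpha(a-1)/(2L)$. The outer update is $a\leftarrow\Pi[a+\eta\alpha(1-b)]$, and the inner loop returns $\big(1-(1-2\alpha/\ell)^K\big)b^*(a)$.

If $\ell=3\alpha K$, Bernoulli's inequality shows that the inner loop returns at most $1$ at $a=2$. So ADA started at $2$ never moves, and a bound of the form (8) for all $T$ forces

$$C\varepsilon\ge\gamma\,G(2)^2=\frac{\alpha^2}{8L}.\tag{9}$$

- *The printed count is too small.* Take $\alpha=1$, so that $L=3K+9K^2$. Then (7) permits $\varepsilon=\sqrt{9/8}\,(3K)^{1-K/2}$. For large $K$, this violates (9) for every $C\le M$.
- *The factor $\eta$ cannot be dropped.* Take $K=1$, so that $L=12\alpha$, and take $\varepsilon=9\alpha/2$, which satisfies (5). With $C=M$, inequality (9) reads $18\alpha^2\ge\alpha/96$. This is false for small $\alpha$.

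Finally, *an arbitrary $b^{(0)}$ requires an extra term*. Take $\alpha=1$, $\ell=3$, $T=25$, $b^{(0)}=0$, and $a^{(0)}=1+\delta$ with $\delta=\frac1{12}(\frac{23}{24})^{25}$. Then $a^{(1)}-1\ge\frac1{12}$. For $t\ge1$ and any $K$, we have $b^{(t)}\le b^*(a^{(t)})$, and hence $a^{(t+1)}-1\ge\frac{23}{24}(a^{(t)}-1)$. The minimum in (6) is therefore $\delta^2/576$, while the right side tends to $\delta^2/600$ as $\varepsilon\to0$.

## 6 Conclusion

The outer loop of ADA converges because the regularized exploitability is nonnegative, is Lipschitz, and lies below a tangent quadratic at every point. Each of these properties follows directly from its definition as a maximum. The game itself supplies only the smoothness and strong concavity of $\psi_\alpha$ and the lower bound $\varphi_\alpha\ge0$. The proof therefore applies to any smooth nonconvex–strongly-concave min-max problem over compact convex sets, with the initial optimality gap in place of $\varphi_\alpha(a^{(0)})$.

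## References

[1] D. Goktas and A. Greenwald. Exploitability minimization in games and beyond. *NeurIPS*, 2022. arXiv:2210.10207.

[2] K. J. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 1954.

[3] H. Nikaido and K. Isoda. Note on non-cooperative convex games. *Pacific Journal of Mathematics*, 5, 1955.

[4] A. von Heusinger and C. Kanzow. Optimization reformulations of the generalized Nash equilibrium problem using Nikaido–Isoda-type functions. *Computational Optimization and Applications*, 43, 2009.

[5] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019. arXiv:1902.08297.

[6] T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020. arXiv:1906.00331.

[7] B. Barazandeh and M. Razaviyayn. Solving non-convex non-differentiable min-max games using proximal gradient method. *ICASSP*, 2020. arXiv:2003.08093.

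[8] L. Marrinan, U. V. Shanbhag, and F. Yousefian. On the sampling-based computation of Nash equilibria under uncertainty via the Nikaido–Isoda function. arXiv:2510.23851, 2025.

[9] G. Tapia-Riera, C. Castera, and N. Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.

[10] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

[11] P. Dvurechensky. Gradient method with inexact oracle for composite non-convex optimization. arXiv:1703.09180, 2017.

[12] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[13] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155, 2016.

[14] S. J. Reddi, S. Sra, B. Póczos, and A. J. Smola. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. *NeurIPS*, 2016.

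[15] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

## A Omitted Proofs

**Lemma 1 (Inner Loop Contraction).** *Fix $a\in\mathcal X$, and write $h=\psi_\alpha(a,\cdot)$ and $b^*=b^*(a)$. For any $b\in\mathcal A$, the point $b^+=\Pi[b+\frac1\ell\nabla h(b)]$ satisfies $\|b^+-b^*\|^2\le\rho\|b-b^*\|^2$.*

*Proof.* The first line below is (3). The second expands $h(b^*)$ and $h(b^+)$ about $b$, using (2) and (1) respectively. The third uses (4).

$$\begin{aligned}
\tfrac\alpha2\|b^+-b^*\|^2&\le h(b^*)-h(b^+)\\
&\le\langle\nabla h(b),b^*-b^+\rangle+\tfrac\ell2\|b^+-b\|^2-\tfrac\alpha2\|b-b^*\|^2\\
&\le\ell\langle b^+-b,b^*-b^+\rangle+\tfrac\ell2\|b^+-b\|^2-\tfrac\alpha2\|b-b^*\|^2\\
&=\tfrac{\ell-\alpha}2\|b-b^*\|^2-\tfrac\ell2\|b^+-b^*\|^2.
\end{aligned}$$

Rearranging gives the claim. ∎

*Proof of Theorem 1.* Put $e_t=\ell\|b^{(t)}-b^*(a^{(t)})\|$. The inner loop starts within distance $r$ of the best response. So Lemma 1 and (5) give $e_t\le\varepsilon$ whenever $b^{(t)}$ is an output of that loop.

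Let $p=\Pi[a^{(t)}-\eta\nabla\varphi_\alpha(a^{(t)})]$ be the exact step, so that $G(a^{(t)})=a^{(t)}-p$. By (4) with $x=a^{(t)}$, we have $\langle\nabla\varphi_\alpha(a^{(t)}),p-a^{(t)}\rangle\le-\frac1\eta\|G(a^{(t)})\|^2$. Observation 1 then gives $\varphi_\alpha(p)\le\varphi_\alpha(a^{(t)})-\gamma\|G(a^{(t)})\|^2$.

The gradients that define $a^{(t+1)}$ and $p$ differ by at most $e_t$, and $\Pi$ is $1$-Lipschitz, so $\|a^{(t+1)}-p\|\le\eta e_t$. Since $\varphi_\alpha$ is $M$-Lipschitz on $\mathcal X$,

$$\varphi_\alpha(a^{(t+1)})\le\varphi_\alpha(p)+\eta Me_t\le\varphi_\alpha(a^{(t)})-\gamma\|G(a^{(t)})\|^2+\eta Me_t.\tag{10}$$

Sum over $0\le t<T$, use $\varphi_\alpha(a^{(T)})\ge0$, and divide by $\gamma T>0$ to obtain (6). If $b^{(0)}$ is arbitrary, keep the term $\eta Me_0$ in the sum. ∎

*Proof of Corollary 1.* Put $\Delta_t=\varphi_\alpha(a^{(t)})-\varphi^*$. By (10) and the PL condition, $\Delta_{t+1}\le(1-2\mu\gamma)\Delta_t+\eta M\varepsilon$. Iterate this inequality and bound the resulting geometric sum by $1/(2\mu\gamma)$. ∎
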